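# Cache-Oblivious Representation of Binary Trees under Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to store a binary tree of arbitrary shape cache-obliviously while it is changed by rotations, insertions and deletions. The representation is deterministic, takes linear space for vertices of constant size, and needs a cache of only a constant number of blocks. Following a path of $k$ vertices from the root costs $O((k+\log N)/\log B+1)$ block transfers in the worst case. A rotation on that path has the same worst-case cost, and an insertion or deletion has the same amortized cost.

Red–black trees can therefore keep their shape and still run in $O(\log_B N+1)$ amortized transfers for every block size. We prove the same amortized bound for splay trees, although a splay rotates a whole path. If $B\ge\log^7N$ and the cache holds a large enough multiple of $\log N$ blocks, a variant supports *any* rearrangement of the search path in $O((k+\log N)/\log B+1)$ amortized transfers.

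The additive $\log_B N$, which static trees avoid, is necessary. Suppose that an online layout stores each vertex once and moves $\tau$ vertices per rotation, where $\tau\log N\le B\le N$. Then it can be forced to spread a root path of only $O(\log_BN\cdot\log(\tau\log N))$ vertices over $\Omega(\log_BN)$ blocks, even if it knows $B$.

## Introduction

In the *cache-oblivious model* of Frigo et al. [12], data travel between a large memory and a small cache in blocks of $B$ words. An algorithm pays for each transfer, and it knows neither $B$ nor the size of the cache. The van Emde Boas (vEB) layout of Prokop [15] stores a complete binary tree so that a search costs $O(\log_BN)$ transfers. Bender, Demaine and Farach-Colton [4] combined it with the packed-memory array (PMA) [13] and obtained a dynamic dictionary with the bounds of a B-tree. Simpler dictionaries followed [5, 6].

Each of these dictionaries decides the shape of its own tree. Ondráček and Mička [14] asked for a general representation that leaves the shape to the user. Their structure, CORoBTS, provides one for trees with bounded arity and all leaves at the same depth. It inserts or removes a subtree of size $S$ in $O(S(\log^2N)/B+\log_BN\cdot\log\log S+1)$ amortized transfers, and it splits a vertex by rebuilding the subtree below it.

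Most binary search trees are instead changed by rotations, and one rotation can change the depth of almost every vertex. Saikkonen and Soisalon-Soininen [16] maintain a layout under rotations, but it is cache-aware, as [14] points out. The core partitioning described by Amani [2] stores weight-balanced and AVL trees cache-obliviously by rebuilding parts of them after updates.

Trees of arbitrary shape are well understood when they are static [1, 10]. In particular, for known $B$, a root path of $k=O(\log N)$ vertices needs $\Theta(k/\log B+1)$ transfers in the worst case [10]. Demaine et al. [9] obtained a randomized $\Theta(\log B)$ speedup of static search trees in a related B-tree model and posed the question for dynamic ones, such as splay trees. We know of no earlier cache-oblivious layout for arbitrary rotations or for splay trees.

We give a representation with no balance condition. Vertices have constant size, operations start at the root, and the cache holds a sufficiently large constant number of blocks. An operation along a path of $k$ vertices costs

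$$O\!\left(\frac{k+\log N}{\log B}+1\right)\tag{1}$$

transfers in each of the following cases.

- It is a search or a rotation. The bound then holds in the worst case (Theorem 8).
- It inserts or deletes a vertex. The bound is then amortized (Theorem 8).
- It is a splay. The bound is amortized, and splay trees cost $O(\log_BN+1)$ amortized transfers for every $B$ (Theorem 13).
- It rearranges the path in any way. The bound is amortized and uses a variant that needs $B\ge\log^7N$ and a cache of a large enough multiple of $\log N$ blocks (Theorem 11).

In the first three cases the time is $O(k+\log N)$, in the same worst-case or amortized sense. The last case covers every search tree algorithm that restructures only its search path.

Bound (1) is optimal for $k=\Theta(\log N)$, already for static trees. Theorem 10 shows that under rotations it is optimal for much shorter paths too, among layouts that store each vertex once and make few moves. For example, take $\log B=\sqrt{\log N}$ and allow polylogarithmically many moves per rotation. Then rotations force $\Omega(\sqrt{\log N})$ transfers on paths so short that a static layout needs only $O(\log\log N)$.

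## 1 Overview

**Terminology.** The stored tree $\mathcal T$ has $N$ *vertices*, each with two children and $O(1)$ words of data. A missing child is a *leaf*. Leaves store nothing and are not counted as vertices. The elements of auxiliary trees are called *nodes*.

The *rank* $r(v)\in\{1,\dots,N\}$ is the position of $v$ in the left-to-right order. If the subtree of $v$ has ranks $\alpha(v)+1,\dots,\beta(v)-1$, then $[\alpha(v),\beta(v)]$ is the *span* of $v$. The *size* $s(v)=\beta(v)-\alpha(v)$ is its number of leaves, and a leaf has size 1.

Logarithms are binary, $B\ge2$, and time is measured on a word RAM. As usual, cache replacement is optimal.

**Interface.** A *search* starts at the root and repeatedly reads the current vertex and chooses a child. It needs no keys.

An *update* first follows a root path. It then replaces this path by any binary tree on the same vertices, keeping the left-to-right order of the vertices and of the hanging subtrees. It may rewrite the data of these vertices. It may also insert or delete one of them together with one adjacent hanging leaf. The user supplies the new tree in postorder.

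A vertex of the new tree is a *tip* if both its children are hanging subtrees. A single rotation, insertion or deletion leaves at most two tips.

**The Grid.** We store the vertices in a grid whose columns are ranks and whose levels are scales. A finger can step one level up or down, or sideways by the width of its level. Sections 2 and 3 implement the grid so that $\log B$ steps cost $O(1)$ transfers and columns can be inserted and deleted.

**Position of Vertices.** A vertex whose smaller child has size about $2^m$ could be put in its own column at scale $2^m$. These positions never collide, but they can jump between distant levels along a path. We therefore let each vertex lend the positions below its own to its nearest ancestors.

The level then rises by at most one along any downward edge, and two fingers can follow a path in $O(k+\log N)$ steps. The position of a vertex depends only on its subtree, so an update leaves the hanging subtrees where they are. See Section 4.

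## 2 Wide van Emde Boas Memory Layout

The usual vEB layout is designed for vertical paths. We also need horizontal links, as in the level-linked trees of Brown and Tarjan [7].

A *frame* is a tree whose bottom nodes are on level 0 and in which all nodes of each higher level have the same arity, either 1 or 2. Each node is linked to its parent, its children and its two neighbours on the same level. A *move* follows one link. A *row* is a sequence of identical frames in which the horizontal links continue from each frame to the next. We imagine each frame extended above its root by unary levels, which are not stored.

**Definition 1 (tiles).** Let $h$ be a power of two. Divide the levels into *bands* $\{jh,\dots,jh+h-1\}$. Cut the top level of each band, from the left, into sequences of $2^h$ nodes; a shorter level forms one sequence. An *$h$-tile* consists of one sequence and all its descendants in the band.

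An $h$-tile has fewer than $4^h$ nodes. For $h\ge2$ it is a disjoint union of $(h/2)$-tiles, because on each of its levels it occupies either the whole level or an aligned range whose length is a multiple of $2^h$. We can thus order the nodes so that every tile is contiguous. All frames are stored in this order.

**Lemma 2 (walk complexity).** *Let $h$ be a power of two. Any $h$ consecutive moves in a row visit at most four $4h$-tiles of each frame. Hence $\ell$ moves in one frame with constant-size nodes cost $O(\ell/\log B+1)$ transfers.*

*Proof.* A walk starting on level $i$ stays between levels $i-h$ and $i+h$, so it meets at most two bands of height $4h$. Each move shifts the ancestor of the current node on level $i+h$ by at most one position. On any level, the visited nodes and their ancestors therefore lie among $(2h+1)2^{2h}\le2^{4h}$ consecutive nodes. This gives at most two tiles per band and frame.

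For the second claim, take the largest $h$ with $2^{8h}\le B$. Then $h=\Omega(\log B)$, and a $4h$-tile occupies $O(1)$ blocks. If there is no such $h$, then $B=O(1)$ and the claim is trivial. ∎

## 3 The Grid

### 3.1 Definition

Let $n=2^L$ satisfy $n/8\le N+2\le n$. We assume that $n$ exceeds a suitable constant, since smaller trees can be stored in any way. Let $W=2^p$ be the least power of two with $W\ge L^6$, and let $H=2L$. The *width* of level $m\in\{0,\dots,H\}$ is

$$w(m)=\begin{cases}2^m&m\le p,\\ W&p\le m\le p+L,\\ 2^{m-L}&m\ge p+L.\end{cases}$$

The $L$ extra levels of width $W$ will let us keep the low levels in independent pieces of memory, which avoids the usual $(\log^2N)/B$ cost of a PMA. For $1\le s<n$, let $\operatorname{lev}(s)$ be the largest $m$ with $w(m)\le s$. Then

$$w(\operatorname{lev}(s))\le s<2w(\operatorname{lev}(s)).\tag{2}$$

A *point* $(x,m)$ has a column $x\in\{0,\dots,N+1\}$ and a level $m$. A *step* changes either $m$ by one or $x$ by at most $w(m)$. The *distance* of two points is the least number of steps between them, and it is always $O(L)$.

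A shortest route climbs to some level, walks sideways and descends. We find one in time proportional to its length, by trying levels upwards until the climb alone exceeds the best length found.

A point may hold a *record* of $O(1)$ words, subject to the following invariant.

> **Separation invariant:** Two records on level $m$ are at least $w(m)$ columns apart.

A *finger* starts at $(0,H)$, makes steps, and reads, writes or erases the record at its point. We can also insert or delete an empty column. This shifts the later columns with their records and discards all fingers.

### 3.2 Frames over a Packed-Memory Array

We use the PMA in the following form [4, 13]. Suppose that the length of a list stays between $c_1Q$ and $c_2Q$ for constants $0<c_1<c_2<1$. Then the list can be kept in order in an array of $Q$ slots, with consecutive items $O(1)$ slots apart. An insertion or deletion redistributes the items in one interval of slots, in time proportional to its length. Starting from an even distribution, this length is $O(\log^2Q)$ amortized.

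Our items are sequences of consecutive columns. As in [5, 6], we put a static tree over the array, namely a frame with one bottom node per slot. Each node stores the number of columns below it. It may also store $O(1)$ records, each with the offset of its column within the node. A pointer to a node carries the number of columns to the left of that node. The stored counts let us maintain this number with constant overhead per move.

**Lemma 3 (frame update).** *In a frame of height $D$, inserting, deleting, splitting or merging $O(1)$ adjacent items takes $O(D^4)$ amortized time.*

*Proof.* The contents of $O(\log^2Q)\subseteq O(D^2)$ slots change, amortized. Only their $O(D^3)$ ancestors can cover different columns than before. We collect the records of these nodes, recompute their counts, and store each record again by a search from the root. ∎

### 3.3 Groups and Slabs

We partition the columns in two independent ways: into *groups* of $W$ to $4W$ columns, and into *slabs* of $WL$ to $4WL$ columns. The grid has three parts.

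- The *upper frame* has the groups as items in $2n/W$ slots. We number its levels from $p$. Levels $p+1,\dots,p+L$ are unary and the higher ones are binary. It stores the records of levels $m\ge p$.
- Each slab has a binary frame with single columns as items, which stores the records of levels $m<p$. All these frames have the same number of slots, a power of two between $8WL$ and $16WL$, and they form a row. They occupy memory areas of equal size in arbitrary order, managed by a free list.
- The *directory* is a binary frame with the slabs as items. It finds the slab of a given column.

A record at $(x,m)$ is kept in the node of level $m$ above column $x$. This node covers $O(w(m))$ columns, so it holds $O(1)$ records by the separation invariant.

**Lemma 4 (grid complexity).** *The grid takes $O(n)$ space, and an empty grid can be built in $O(n)$ time. A constant number of fingers can make $\ell$ steps in $O(\ell+L)$ time and $O((\ell+L)/\log B+1)$ transfers in the worst case. Inserting or deleting a column takes $O(L)$ time and $O(L/\log B+1)$ transfers, amortized.*

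*Proof.* The slab frames are copies of one template and take $O(n)$ space in total. The other two frames have $O(nL/W)$ nodes. This proves the first sentence. We may now assume $B<n$, because otherwise the whole grid fits in the cache.

*Steps.* A finger at $(x,m)$ keeps a pointer to the upper-frame node above $x$ on level $\max(m,p)$. It may also have a *slab pointer*, to the slab node above $x$ on level $\min(m,p)$. We discard the slab pointer when the finger rises above level $p+L$. When the finger descends below level $p$ without one, we compute it by a search in the directory and in the slab.

Such a search takes $O(L)$ time and, by Lemma 2, $O(L/\log B)$ transfers. A finger makes at least $L$ steps between two searches, so the searches fit within the claimed bounds.

Consecutive items are $O(1)$ slots apart, and a finger with a slab pointer steps sideways by at most $W$ columns. Hence each step needs $O(1)$ moves of each pointer. Lemma 2 bounds the transfers in the upper frame. A slab has at least $8L$ nodes on level $p$, so $h\le L$ moves of a slab pointer visit at most two slabs. By Lemma 2, $\Theta(\log B)$ such moves also touch only $O(1)$ blocks.

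*Column updates.* We adjust the counts and offsets along one branch of the upper frame and one branch of the directory. This takes $O(L)$ moves. We then update the slab in $O(\log^4L)$ amortized time by Lemma 3.

A group or slab that becomes too large is halved. One that becomes too small is merged with a neighbour, and the result is halved if it exceeds three times the minimum size. This happens once per $\Omega(W)$ updates for groups and once per $\Omega(WL)$ updates for slabs, amortized.

Each such event costs $O(L^4)$ amortized time in the upper frame or the directory, which is $O(1)$ time and transfers per update. Building and linking the new slabs takes $O(WL\log L)$ time, or $O(\log L)$ per update.

It remains to count the transfers inside slabs. If $B\ge WL$, the $O(1)$ slabs involved occupy $O(1)$ blocks. Otherwise $\log B=O(\log L)$, and the transfers are bounded by the time, which is $O(\log^4L)\subseteq O(L/\log B)$. ∎

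## 4 The Data Structure

### 4.1 Position of Vertices in the Grid

As in [17], the larger child of a vertex is *heavy* and the other is *light*. In a tie, the left child is heavy. For a vertex $v$, put

$$t(v)=\operatorname{lev}(s(v)),\qquad \lambda(v)=\operatorname{lev}(\text{size of the light child of }v).$$

**Definition 5 (place of a vertex).** Let $\mu=0$ for leaves. For a vertex $v$ with heavy child $c$, let

$$\mu(v)=\max\{\lambda(v),\ \mu(c)-1\}.$$

The *source* $\sigma(v)$ is $v$ if $\mu(v)=\lambda(v)$, and $\sigma(c)$ otherwise. The *place* of $v$ is the point $(r(\sigma(v)),\mu(v))$. The *side* of $v$ is the side, left or right, of the light child of $\sigma(v)$.

Let $d(v)$ be the number of edges from $v$ down to its source. By induction,

$$\mu(v)+d(v)=\lambda(\sigma(v))\le t(v).\tag{3}$$

**Lemma 6 (separation of places).** *Distinct vertices with places on the same level $m$ are placed at least $w(m)$ columns apart.*

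*Proof.* Their sources differ, since otherwise, by (3), both vertices would be ancestors of the common source at the same distance. Call the sources $y$ and $z$, where $z$ is not in the subtree of $y$. By (3), both children of $y$ have size at least $w(m)$. Thus $r(y)$ is at least $w(m)$ away from both ends of the span of $y$. The rank $r(z)$ does not lie strictly inside this span. ∎

We use a left and a right finger. To access a vertex, we take the finger of its side to its place along a shortest route. By the triangle inequality, any other schedule that takes the fingers through the same points gives an upper bound on the number of steps.

**Lemma 7 (path in the grid).** *The vertices of a downward path of $k$ vertices can be accessed in order, or in reverse order, by a schedule of $O(k+L)$ steps. When this schedule accesses $v$, both fingers are on level $\mu(v)$ within the span of $v$.*

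*Proof.* Call $(\alpha(v),\mu(v))$ and $(\beta(v),\mu(v))$ the left and right *base* of $v$. We first move the fingers along the bases. Let $c$ follow $v$ on the path.

If $c$ is heavy, then $\mu(c)\le\mu(v)+1$ by definition. One end of the span stays fixed. By (2), the other moves by less than $2w(\lambda(v))\le2w(\mu(v))$. Each finger thus needs at most $2+|\mu(v)-\mu(c)|$ steps.

If $c$ is light, then $\mu(c)\le t(c)=\lambda(v)\le\mu(v)$. Each finger climbs to level $t(v)$, makes at most two steps there, and descends. This takes at most $2(t(v)-t(c))+2+|\mu(v)-\mu(c)|$ steps.

Since $\mu$ rises by at most one per edge, its absolute changes sum to at most $2k+H$. The differences of $t$ are nonnegative and sum to at most $H$. Following the bases therefore takes $O(k+L)$ steps.

Next we bound the distance between the place of $v$ and the base on its side. Let $z=\sigma(v)$. Every vertex $u$ on the path from $v$ to $z$ has $\lambda(u)\le\mu(u)\le\lambda(z)$. The horizontal difference between the place and the base is the sum of the sizes of some light children of these $d(v)+1$ vertices. By (2), it is less than $2(d(v)+1)w(\lambda(z))$. Going through level $\lambda(z)=\mu(v)+d(v)$ thus takes at most $4d(v)+2$ steps.

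Divide the path into maximal segments with a common source. The places in a segment are consecutive points of one column. The finger of the corresponding side leaves its base at the first vertex, climbs this column, and returns to its base at the last vertex. For a segment of $j$ vertices ending in $u$, this adds $O(j+d(u))$ steps.

If $d(u)>0$ and the path continues to a child $c$, then $c$ is light, because the heavy child has the same source as $u$. By (3),

$$d(u)\le t(u)-\mu(u)\le t(u)-t(c).$$

For the last segment, $d(u)\le H$. All segments together therefore add $O(k+L)$ steps. The initial positions are reached in $O(L)$ steps, and the schedule can be reversed. ∎

### 4.2 Searches and Updates

The *descriptor* of a vertex $v$ consists of $s(v)$, $\mu(v)$, its side and the offset $r(\sigma(v))-\alpha(v)$. It depends only on the shape of the subtree of $v$, and it is computed from the descriptors of the children in constant time.

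At the place of $v$ we store a record with the data of $v$ and the descriptors of its two children. The descriptor of the root is kept separately. Records contain no memory addresses, so the grid can move them freely.

**Theorem 8 (search and update complexity).** *Let the cache hold a sufficiently large constant number of blocks. Any binary tree with $N$ constant-size vertices has a deterministic cache-oblivious representation in $O(N)$ space with the following costs.*

1. *A search along $k$ vertices takes $O(k+\log N)$ time and $O((k+\log N)/\log B+1)$ transfers in the worst case.*
2. *An update along $k$ vertices that leaves at most $q\ge1$ tips takes $O(k+q\log N)$ time and $O((k+q\log N)/\log B+1)$ transfers. These bounds are amortized if a vertex is inserted or deleted, and worst-case otherwise.*

*Proof.* The span and the record of a vertex determine the spans, sides and places of its children. The first claim thus follows from Lemmas 7 and 4.

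An update copies the records of its path to an array and erases them from the grid. If it inserts or deletes a vertex, it now inserts or deletes the corresponding column. The remaining records belong to the hanging subtrees. Each lies in a column of its own subtree, so a deleted column is empty. No descriptor in a hanging subtree changes, so these records are now at their places for the new tree.

We scan the new tree in postorder with a stack and compute its descriptors, spans and places. This reads no hanging subtree, because their descriptors were in the records of the path. The array and the stack cost $O(k/B+1)$ transfers.

The postorder consists of at most $q$ upward paths, each starting at a tip. By Lemma 7, we can write the new records in $O(k+qL)$ steps. At every moment the stored records are a subset of those of the old tree or of the new tree, so Lemma 6 gives the separation invariant.

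When $N+2$ is about to leave $[n/8,n]$, we build a new grid with $n/4<N+2\le n/2$. We copy the tree by a depth-first search, using $O(L)$ steps per vertex. The $\Omega(N)$ insertions and deletions since the previous rebuild pay for this. ∎

**Corollary 9 (red–black trees).** *Under the assumptions of Theorem 8, a red–black tree supports searches in $O(\log_BN+1)$ transfers in the worst case, and insertions and deletions within the same amortized bound. This remains true with any constant-size aggregate computed from a vertex and the aggregates of its children.*

*Proof.* The height is $O(\log N)$, and an insertion or deletion performs $O(1)$ amortized rebalancing steps [19]. Each step involves $O(1)$ vertices and is carried out by $O(1)$ operations of Theorem 8 with $q\le2$. We store the aggregates of both children in the record of their parent, so they can be recomputed along the path. ∎

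## 5 Lower Bound

A *layout algorithm* keeps each vertex in exactly one block, with at most $B$ vertices per block. It chooses the initial layout freely, receives rotations online, and may move vertices after each of them. It may know $B$ and may be randomized. It has *overhead* $\tau$ if it makes at most $\tau R$ expected moves on every sequence of $R$ rotations.

For comparison, a rotation in Section 4 changes only $O(\log N)$ places. The ancestors above the rotated edge keep their sizes, and every source is within $H$ edges of its vertex.

**Theorem 10 (short paths).** *Let $\tau\ge1$ and $\tau\log N\le B\le N$. For every layout algorithm with overhead $\tau$, there are an $N$-vertex tree and a sequence of rotations after which some root path of $O(\log_BN\cdot\log(\tau\log N))$ vertices meets $\Omega(\log_BN)$ blocks in expectation.*

*Proof.* Let $G$ be the least power of two with $G\ge32\tau\log N$. Note that $G\le64B$.

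*The tree.* A *gadget of depth* $i\in\{0,\dots,j\}$ begins with a complete binary tree with $G$ bottom vertices, called *markers*. If $i<j$, one child of each marker is a *tape of depth* $i+1$. The tape contains $B$ gadgets $C_1,\dots,C_B$ of depth $i+1$ between two leaves $C_0$ and $C_{B+1}$. In *state* $e\in\{1,\dots,B\}$, the two subtrees of its root are

$$((\cdots(C_0,C_1),\cdots),C_e)\qquad\text{and}\qquad(C_{e+1},(\cdots,(C_B,C_{B+1})\cdots)).$$

The gadget $C_e$ is then *exposed*: it is three edges below the marker. One rotation changes the state by one.

The whole tree is a gadget of depth 0. It has $G(GB)^i$ markers of depth $i$ and $\Theta(G(GB)^j)$ vertices. We take the largest $j$ for which it has at most $N$ vertices, and we pad it at a leaf. If no $j\ge2$ fits, then $\log_BN=O(1)$ and there is nothing to prove. Otherwise $j=\Theta(\log_BN)$ and $G\ge32\tau j$.

*The rotations.* Each tape has a *phase*, which is a position in the cyclic list of states $1,2,\dots,B,B,\dots,2,1$. We use nested epochs, in the spirit of Fredman and Saks [11]. An epoch of depth 0 is a *checkpoint* and does nothing. An epoch of depth $i\ge1$ proceeds as follows.

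1. Give every tape of depth $i$ an independent uniformly random phase.
2. Repeat for $2B$ rounds: advance the phase of every tape of depth $i$, and then run $G/2$ epochs of depth $i-1$.

If $R_i$ is the maximum number of rotations in an epoch of depth $i$, then $R_i\le3(GB)^i+GB\cdot R_{i-1}$. Hence $R_i\le3i(GB)^i$. The whole sequence is one epoch of depth $j$.

*The path.* Choose a checkpoint and numbers $c_0,\dots,c_j\in\{1,\dots,G\}$ uniformly and independently. Let $x_0$ be the $c_0$-th marker of the root gadget. Let $x_i$ be the $c_i$-th marker of the gadget exposed below $x_{i-1}$ at that checkpoint. The root path of $x_j$ contains all $x_i$ and has $O(j\log G)$ vertices.

Fix $i\ge2$, and call the epoch of depth $i$ containing the checkpoint *current*. The marker $x_i$ can share a block with one of $x_0,\dots,x_{i-2}$ in two ways.

First, $x_i$ may have been moved during the current epoch. Fix all phases and the current epoch. Then $x_i$ is uniform among the markers of depth $i$. Indeed, by induction $x_{i-1}$ is uniform in every round, each tape takes each state in exactly two rounds, and $c_i$ is uniform. There are $(GB)^{j-i}$ epochs of depth $i$, so this case has probability at most

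$$\frac{3\tau j(GB)^j}{(GB)^{j-i}\cdot G(GB)^i}=\frac{3\tau j}{G}\le\frac3{32}.$$

Second, the block that held $x_i$ at the start of the current epoch may now hold one of $x_0,\dots,x_{i-2}$. Fix the checkpoint, the numbers $c_0,\dots,c_{i-2}$, the random bits of the algorithm, and all random phases except those chosen in step 1 of the current epoch. This determines the layout at the start of that epoch, and also the gadget containing $x_{i-1}$. The states of the $G$ tapes of this gadget remain independent and uniform.

The choices of $(c_{i-1},c_i)$ give $G^2$ candidates for $x_i$. Let $\pi_\gamma$ be the fraction of them that started the epoch in block $\gamma$. Two independently chosen candidates come from the same tape with probability $1/G$. Otherwise the second is uniform among $GB$ markers, independently of the first, and at most $B$ of these markers started in any one block. Hence

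$$\mathbb E\sum_\gamma\pi_\gamma^2\le\frac2G.$$

The markers $x_0,\dots,x_{i-2}$ occupy at most $j$ blocks, which do not depend on $c_{i-1}$ and $c_i$. By the Cauchy–Schwarz and Jensen inequalities, the second case has probability at most

$$\mathbb E\sqrt{j\sum\nolimits_\gamma\pi_\gamma^2}\le\sqrt{2j/G}\le\frac14.$$

Thus each of $x_2,x_4,\dots$ lies, with probability more than $1/2$, in a block that contains no earlier marker of even index. The path meets at least $j/4$ blocks in expectation. Averaging fixes a sequence, a checkpoint and a path. ∎

## 6 A Variant and Future Work

### 6.1 Arbitrary Rearrangement

The factor $q$ in Theorem 8 comes from writes to distant parts of the grid. For large blocks we can remove it by delaying these writes, as in the buffer tree of Arge [3].

**Theorem 11 (arbitrary rearrangement).** *There is a deterministic cache-oblivious representation in $O(N)$ space with the following property. If $B\ge\log^7N$ and the cache holds $c\log N$ blocks for a sufficiently large constant $c$, then every search and every update along $k$ vertices costs $O((k+\log N)/\log B+1)$ transfers. The bound is worst-case for searches and amortized for updates.*

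*Proof.* Again assume $B<n$. Let $K=L^2$, and give every node of the upper frame a buffer for $2K$ records. This takes $O(nLK/W)\subseteq O(n)$ space.

A record for the point $(x,m)$ may wait in the buffer of any node above $x$ on a level at least $\max(m,p)$. It waits together with its level and its column offset. To read or erase it, we look at its place and scan all these buffers. Every record is still stored once.

*Writes.* We append each new record to the buffer of the root. Whenever a buffer holds at least $K$ records, we *flush* $K$ of them. Those that have reached their level go to their places. The others go to the buffers of the children, which are flushed recursively, or from level $p$ to the slabs.

A flush above level $p$ costs $O(1)$ transfers. A flush on level $p$ costs $O(L)$ transfers, because it locates at most two slabs and each slab occupies $O(WL)\subseteq O(B)$ words. A record takes part in $O(L)$ flushes of the first kind and at most one of the second. Its share is $O(L/K)\subseteq O(1/\log B)$ transfers.

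*Reads.* The fingers move as before, so we only need to pay for the buffers above them. Let $h$ be the largest power of two with $2^{8h}K\le B$. Then $h=\Theta(\log B)$ and $2^{4h}>L$, and a $4h$-tile occupies $O(1)$ blocks.

Consider a period of $L$ moves of a pointer in the upper frame. *Mark* the $4h$-tiles that it visits and those that contain an ancestor of its initial node. By Lemma 2, there are $O(L/h)$ marked tiles.

Take a band with top level $m$. While the pointer stays on levels at most $m$, its ancestor on level $m$ shifts by at most $L<2^{4h}$ positions. This ancestor is in a marked tile at the start of the period and whenever the pointer descends to level $m$. Hence every scanned buffer lies in a marked tile or in a horizontal neighbour of one.

These $O(L/\log B)$ blocks fit in the cache. Following a path takes $O(k+L)$ moves and thus $O(k/L+1)$ periods, which gives the claimed bound.

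*Column updates.* The offsets of buffered records are adjusted together with the other offsets on the branch. When Lemma 3 is applied to the upper frame, we also empty the buffers of the affected nodes and put their records directly at their places. This raises its cost to $O(L^4K)\subseteq O(W)$, which is still $O(1)$ per update. ∎

### 6.2 Other Directions

We do not know whether the bound of Theorem 11 can be achieved for all block sizes. Theorem 10 does not cover representations that copy or encode vertices.

Our structure spends $\Theta(\log N)$ time even on short paths, so it does not preserve the sublogarithmic time bounds of self-adjusting trees. It also lacks the $O(S/B)$ subtree scans and the bulk updates of CORoBTS. Combining these with rotations is open.

## 7 Application in Splay Trees

We consider the bottom-up splay of Sleator and Tarjan [18] and use the usual global description of its result (see, e.g., [8]). The proper ancestors of the splayed vertex $x$ are paired from below, possibly leaving the root unpaired. Each of them lies to the left or to the right of $x$ and has a hanging subtree on that side.

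After the splay, $x$ is the root. The ancestors on each side form a downward path in their original order, called a *spine*. The only exception is a *zig-zig pair*, whose two vertices are on the same side. Its lower vertex $y$ stays on the spine. Its upper vertex $z$ becomes a child of $y$ and receives both hanging subtrees. We call $z$ a *pendant*.

The spines are cheap to write by Lemma 7, but there may be $\Theta(k)$ pendants with distant places. We bound their cost one scale at a time.

Fix a number $S\ge1$. A vertex or leaf is *large* if its size is at least $S$, and *small* otherwise. A pendant $z$ is *$S$-expensive* if, after the splay, its parent is large and none of the first seven vertices of the heavy path starting at $z$ has two large children.

**Lemma 12 (expensive pendants).** *For every $S$ there is a potential $P_S$, with $0\le P_S=O(N)$, such that the number of $S$-expensive pendants of a splay is at most $O(1)-\Delta P_S$. Inserting or deleting a vertex with a leaf child changes $P_S$ by $O(1)$. The constants do not depend on $S$.*

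*Proof.* Let $\Phi$ be the number of vertices of size at least $S$ plus the number of vertices of size at least $8S$. This is the Sleator–Tarjan potential restricted to two scales.

A vertex is *unary* if exactly one of its children is large. A *run* is a maximal downward path of unary vertices. The *value* of a run is 0 if it contains three consecutive vertices whose small children are on the same side. Otherwise the value is the minimum of its length and 6. Let $\Psi$ be the total value of all runs, and put

$$P_S=9\Phi+\Psi.$$

A rotation affects $O(1)$ runs and so changes $\Psi$ by $O(1)$. An insertion or deletion changes the sizes along a path by one. These sizes are distinct, so $O(1)$ vertices cross either threshold and $P_S$ changes by $O(1)$.

*Thin pendants.* Call a pendant *thin* if its old size is at least $S$ and its new size is less than $8S$. Let $T$ be the number of thin pendants.

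For every non-root path vertex other than $x$, the new subtree is contained in the old subtree of its old parent. For each threshold, at most two vertices therefore cross it upwards: $x$, and the highest path vertex that was below it.

A thin pendant crosses a threshold downwards unless its old size is below $8S$ and its new size is at least $S$. There are at most eight such exceptions, because their new subtrees are disjoint parts of the old subtree of the highest one. Hence

$$T+\Delta\Phi\le12.\tag{4}$$

The old size of an expensive pendant is at least the new size of its parent, and so at least $S$. If such a pendant is not thin, its new size is at least $8S$. The first seven vertices of its heavy path then have small light children and sizes at least $2S$, so all of them are unary. Let $E$ be the number of expensive pendants that are not thin. We will prove

$$E+\Delta\Psi\le8T+O(1).\tag{5}$$

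Adding nine times (4) to (5) gives $T+E+\Delta P_S\le O(1)$, as required.

*Runs before and after the splay.* The splay steps after which $x$ is still small change no run and create no expensive pendant. The step that makes $x$ large and the final unpaired rotation contribute $O(1)$ to the left side of (5). We may thus assume that $x$ is large from the start, and consider only the paired ancestors.

Call an ancestor *minor* if its hanging subtree is small, and *major* otherwise. Apart from $O(1)$ exceptions at the ends of the path, the runs before the splay are of two kinds:

- runs inside a hanging subtree or inside a subtree of a child of $x$;
- maximal sequences of consecutive minor ancestors, which we call *path runs*.

Apart from $O(1)$ exceptions, the runs after the splay are also of two kinds:

- runs inside a subtree hanging from a spine, including the subtrees of pendants;
- maximal sequences of consecutive spine vertices with small outer subtrees, which we call *spine runs*.

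To justify the second list, consider one spine. Every vertex above its lowest large vertex has a large child on the spine. All its small vertices belong to a single sequence of the second kind. Exceptions therefore occur only at the ends of the spine and around its lowest large vertex. Each exception changes the total value by at most 6.

*Charging.* A pendant is unary only if its pair consists of a minor and a major vertex. It then extends the run at the top of the large hanging subtree, or starts a new run there. The value of that run rises by at most 1. If the pendant is counted in $E$, the run already had six vertices and its value does not rise. Such a pair thus contributes at most 1 to $E+\Delta\Psi$.

We charge this unit to the path run of the minor vertex. That vertex is an end of its path run, so each path run is charged in this way at most twice.

All small children in a spine run are on the same side. A spine run of length $a$ therefore has value $g(a)$, where $g(a)=a$ for $a\le2$ and $g(a)=0$ otherwise. The function $g$ is subadditive. We may thus cut the spine runs into pieces according to the path runs that their vertices come from, and charge $g$ of the length of each piece to its path run.

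Consider a path run $\rho$ that contains $u$ complete zig-zig pairs.

- Suppose that $u\ge1$. The pendants of these pairs have size less than $2S$, so they are thin. The vertices of $\rho$ that remain on a spine are consecutive there, and only a pair with a large pendant can interrupt a piece. So $\rho$ has at most $u+2$ pieces, and its charge is at most $2+2(u+2)\le8u$.
- Suppose that $u=0$. Any three consecutive ancestors contain a pair, so $\rho$ has no three consecutive vertices on one side. Its old value is therefore $\min(|\rho|,6)$. It has at most one piece per spine, so its charge is at most $2+2+2$. The charge is also at most one per vertex. The old value of $\rho$ thus pays for it.

Summing over all path runs proves (5). ∎

**Theorem 13 (splay tree complexity).** *Use the representation of Theorem 8, under the same assumptions. In any sequence of splays and of insertions and deletions of vertices with a leaf child, starting from the empty tree, an operation along $k$ vertices takes $O(k+\log N)$ time and $O((k+\log N)/\log B+1)$ transfers, amortized. In particular, a splay tree supports searches, insertions and deletions in $O(\log N)$ amortized time and $O(\log_BN+1)$ amortized transfers, for every $B$ and in linear space.*

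*Proof.* Insertions and deletions are covered by Theorem 8. For a splay, we read and erase the path as in that theorem, and we compute the new records and places by $O(1)$ scans. We write $x$ and then the two spines, each pendant immediately after its parent.

Without the pendants, this takes $O(k+L)$ steps by Lemma 7. Let $z$ be a pendant with parent $y$. When the schedule of that lemma accesses $y$, both fingers are within the span of $y$ on level $\mu(y)\ge\mu(z)-1$. A detour through level $t(y)$ to the place of $z$ and back takes $O(1+t(y)-\mu(z))$ steps.

Suppose that $\mu(z)+6<m\le t(y)$. Then $z$ is $w(m)$-expensive. Indeed, $s(y)\ge w(m)$. Moreover, if one of the first seven vertices of the heavy path from $z$ had two children of size at least $w(m)$, it would have $\lambda\ge m$, which would force $\mu(z)\ge m-6$.

Let $E_m$ be the number of $w(m)$-expensive pendants. The whole splay then takes

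$$O\Big(k+L+\sum_{m=0}^{H}E_m\Big)$$

steps. By Lemma 12, this is $O(k+L)$ amortized with respect to a constant multiple of the potential $\sum_{m=0}^HP_{w(m)}$. An insertion or deletion changes this potential by $O(L)$. A rebuild of the grid changes it by $O(NL)$, which is $O(L)$ per operation since the previous rebuild. Lemma 4 converts the steps into time and transfers.

To insert a key, we add it at a leaf and splay it. To delete a key, we splay it and then splay its predecessor, if there is one. The key is then at depth at most two and has a leaf child, so we can remove it. By the analysis in [18], the paths of all these operations have amortized length $O(\log N)$, which gives the last claim. ∎

## References

[1] S. Alstrup, M. A. Bender, E. D. Demaine, M. Farach-Colton, T. Rauhe, M. Thorup. Efficient tree layout in a multilevel memory hierarchy. arXiv:cs/0211010.

[2] M. Amani. Cache-efficient balanced search trees through core partitioning. Seminar abstract, Carleton University, 2015.

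[3] L. Arge. The buffer tree: a technique for designing batched external data structures. *Algorithmica* 37, 2003.

[4] M. A. Bender, E. D. Demaine, M. Farach-Colton. Cache-oblivious B-trees. *SIAM J. Comput.* 35, 2005.

[5] M. A. Bender, Z. Duan, J. Iacono, J. Wu. A locality-preserving cache-oblivious dynamic dictionary. *J. Algorithms* 53, 2004.

[6] G. S. Brodal, R. Fagerberg, R. Jacob. Cache oblivious search trees via binary trees of small height. SODA 2002.

[7] M. R. Brown, R. E. Tarjan. Design and analysis of a data structure for representing sorted lists. *SIAM J. Comput.* 9, 1980.

[8] P. Chalermsook, M. Goswami, L. Kozma, K. Mehlhorn, T. Saranurak. Self-adjusting binary search trees: what makes them tick? ESA 2015.

[9] E. D. Demaine, J. Iacono, G. Koumoutsos, S. Langerman. Belga B-trees. arXiv:1903.03560.

[10] E. D. Demaine, J. Iacono, S. Langerman. Worst-case optimal tree layout in external memory. arXiv:cs/0410048.

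[11] M. L. Fredman, M. E. Saks. The cell probe complexity of dynamic data structures. STOC 1989.

[12] M. Frigo, C. E. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. FOCS 1999.

[13] A. Itai, A. G. Konheim, M. Rodeh. A sparse table implementation of priority queues. ICALP 1981.

[14] L. Ondráček, O. Mička. Cache-oblivious representation of B-tree structures. arXiv:2209.09166.

[15] H. Prokop. Cache-oblivious algorithms. Master's thesis, MIT, 1999.

[16] R. Saikkonen, E. Soisalon-Soininen. Cache-sensitive memory layout for dynamic binary trees. *Comput. J.* 59(5), 2016.

[17] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.

[18] D. D. Sleator, R. E. Tarjan. Self-adjusting binary search trees. *J. ACM* 32, 1985.

[19] R. E. Tarjan. Amortized computational complexity. *SIAM J. Algebraic Discrete Methods* 6, 1985.
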